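# A Short Proof of the Mean Squared Error Bound for Lagrange Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Brekelmans, Driessen, Hamers and den Hertog estimate a partial derivative by Lagrange interpolation in $2d$ gridpoints, replicated $N$ times. For i.i.d. centered noise of finite variance and a bounded derivative of order $2d$, they bound the mean squared error at the optimal step size by a multiple of $N^{-1+\frac1{2d}}$. The numerical constant in their bound is at most $0.9\pi^2$ for large $d$. We give a short, self-contained proof of this theorem, in which a count of pairings replaces the asymptotic estimates. The proof shows that the same constant is below $0.7\pi^2$ for every $d\ge1$. If the bounds on the derivatives grow at most exponentially in $d$, the order $N^{-1}$ results as $d\to\infty$.

**Keywords** Gradient estimation · Lagrange interpolation · Mean squared error · Random signs

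## 1 Introduction

We consider the problem of recovering the gradient of a smooth function $f:\mathbb R^n\to\mathbb R$ from evaluations that carry stochastic noise. A difference scheme for this problem makes two errors. The deterministic error calls for a small step size, and the stochastic error calls for a large one. Using more gridpoints improves the rate at which the total error decreases with the number $N$ of replicates. This is only useful if the constant in front of the rate stays under control.

Brekelmans, Driessen, Hamers and den Hertog (Ref. [1]) established such control for Lagrange interpolation in $2d$ symmetric gridpoints. Their main result, Theorem 3.1, minimizes an upper bound for the mean squared error over the step size. The minimum is
$$M_{2d}^{\frac1d}\,\sigma^{2-\frac1d}\,C_3(d)\,N^{-1+\frac1{2d}},$$
where $\sigma^2$ is the variance of the i.i.d. centered noise, $M_{2d}$ bounds the derivative of order $2d$, and $C_3(d)\le0.9\pi^2$ for large $d$. Their proof first differentiates Kowalewski's remainder formula, which yields a constant $C_1(d)$ for the deterministic error. Most of the work goes into estimating $C_1(d)$. This uses the growth of the central binomial coefficient, Stirling's formula, and a bound on the maximum of $x^2(1+x)^{-1-x}(1-x)^{-1+x}$. The four factors of $C_3(d)$ are then bounded separately for large $d$. We know of no other proof of the theorem.

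The scheme itself is the classical central difference formula, whose weights are known in closed form (see Ref. [2]). Gilyén, Arunachalam and Wiebe (Ref. [3], Appendix A) bound its deterministic error, assuming one more derivative, by combining Taylor's theorem with exactness on polynomials. We use this standard argument as well. It leaves a sum over the weights, for which they need a separate lemma. Cornelissen (Ref. [4], Theorem 3.4) uses the simple fact that the $q$th weight is at most $1/q$ in absolute value. Inserted in $C_1(d)$, however, this gives only $\limsup C_3(d)\le e^2\pi^2/6$, which exceeds $0.9\pi^2$.

Our proof rests on two observations.

- Up to normalization, $C_1(d)$ is at most the moment of order $2d$ of a sum of $2d$ random signs. Counting pairings then gives $C_1(d)\le\frac12$. The count is a standard proof of Khintchine's inequality (Ref. [5]) for even moments, and we give it in full.
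- The constant $C_3(d)$ is a minimum over step sizes. It can therefore be bounded by trying the step size $1$, without looking at its factors.

The bound on $C_3(d)$ thus needs no asymptotic estimate and holds for all $d$. The estimator and all constants are those of Ref. [1]. The treatment of the stochastic error and the minimization over the step size are already elementary there, and we keep them.

Section 2 bounds the two errors of a single Lagrange estimate. Section 3 adds replicates and proves the theorem.

## 2 The Lagrange Estimate for a Function with Stochastic Noise

In this section we define the estimate and bound its deterministic and stochastic errors.

Let $d\ge1$ and let $f$ be $2d$ times continuously differentiable. After a translation, the point of interest is the origin. Fix a unit coordinate vector $e_i$ and put $F(x)=f(xe_i)$, so that the partial derivative to be estimated is $F'(0)$. We assume that $|F^{(2d)}|\le M_{2d}$ with $M_{2d}>0$. For a given step size $h>0$, this bound is used only on $[-dh,dh]$.

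Let $I=\{\pm1,\dots,\pm d\}$. We observe
$$g_v=F(vh)+\epsilon_v,\qquad v\in I,$$
where the errors $\epsilon_v$ are i.i.d. with mean $0$ and variance $\sigma^2>0$. The polynomial of degree less than $2d$ through the points $(vh,g_v)$ is $\sum_{v\in I}g_v\,l_v(x/h)$, where
$$l_v(x)=\prod_{r\in I\setminus\{v\}}\frac{x-r}{v-r}.$$
The Lagrange estimate is its derivative at zero,
$$D=\frac1h\sum_{v\in I}l_v'(0)\,g_v. \tag{1}$$

Put $p_v=|l_v(0)|$. Then
$$p_v=\prod_{r\in I\setminus\{v\}}\frac{|r|}{|r-v|}=\frac{(d!)^2/|v|}{(d+v)!\,(d-v)!/|v|}=\binom{2d}{d+v}\Big/\binom{2d}{d}\le1. \tag{2}$$
Since $\sum_{r\in I}1/r=0$, logarithmic differentiation gives
$$|l_v'(0)|=p_v\,\Big|\sum_{r\in I\setminus\{v\}}\frac1r\Big|=\frac{p_v}{|v|}. \tag{3}$$
As $p_{-v}=p_v$, the constants of Ref. [1] can be written as
$$C_1(d)=\frac1{(2d)!}\sum_{v\in I}p_v|v|^{2d-1},\qquad C_2(d)=2\sum_{v\in I}\frac{p_v^2}{v^2}.$$

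We begin with the deterministic error.

**Lemma 2.1** *The estimate* (1) *satisfies* $|E[D]-F'(0)|\le M_{2d}\,C_1(d)\,h^{2d-1}$.

*Proof* Let $T$ be the Taylor polynomial of $F$ at $0$ of order $2d-1$. It is its own interpolating polynomial, so $F'(0)=T'(0)=\frac1h\sum_{v\in I}l_v'(0)T(vh)$. By (3) and Taylor's theorem,
$$|E[D]-F'(0)|=\frac1h\Big|\sum_{v\in I}l_v'(0)\,(F-T)(vh)\Big|\le\frac1h\sum_{v\in I}\frac{p_v}{|v|}\,\frac{M_{2d}|vh|^{2d}}{(2d)!}=M_{2d}\,C_1(d)\,h^{2d-1}.\qquad\square$$

The main step is the following bound on $C_1(d)$.

**Lemma 2.2** *For every* $d\ge1$, *we have* $C_1(d)\le\frac12$.

*Proof* Let $S=s_1+\dots+s_{2d}$, where the $s_j$ are independent and uniform on $\{-1,1\}$. Then $S=2v$ with probability $4^{-d}\binom{2d}{d+v}$, for $v=-d,\dots,d$. Hence, by (2),
$$E[S^{2d}]=\binom{2d}{d}\sum_{v\in I}p_v\,v^{2d}\ge\binom{2d}{d}(2d)!\,C_1(d).$$

Expanding the power shows that $E[S^{2d}]$ is the number of words of length $2d$ over $\{1,\dots,2d\}$ in which every letter occurs an even number of times. Every such word can be obtained by splitting the $2d$ positions into $d$ pairs and choosing a letter for each pair. Therefore
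$$E[S^{2d}]\le\frac{(2d)!}{2^d\,d!}\,(2d)^d=(2d)!\,\frac{d^d}{d!}.$$

Together, the two inequalities give
$$C_1(d)\le\frac{d^d\,d!}{(2d)!}=\frac d{d+1}\cdot\frac d{d+2}\cdots\frac d{2d}\le\frac12.\qquad\square$$

The stochastic error can be read off from the weights.

**Lemma 2.3** *For every* $d\ge1$, *we have* $\operatorname{Var}D=\frac12C_2(d)\,\sigma^2/h^2$ *and* $C_2(d)\le\frac23\pi^2$.

*Proof* By (1), (3) and independence, $\operatorname{Var}D=\sigma^2h^{-2}\sum_{v\in I}p_v^2/v^2$. By (2), $C_2(d)\le4\sum_{q\ge1}q^{-2}=\frac23\pi^2$. $\square$

Ref. [1] states the variance without the factor $\frac12$. We use that larger value below, so that our theorem concerns exactly the same upper bound.

## 3 Replicates and the Optimal Step Size

In this section we prove Theorem 3.1 of Ref. [1], with a smaller constant in part (iii) and for all $d$.

Let $\bar D$ be the average of $N$ independent replicates of $D$. Averaging preserves the mean and divides the variance by $N$. The mean squared error is the squared bias plus the variance, so Lemmas 2.1 and 2.3 give
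$$E\big[(\bar D-F'(0))^2\big]\le \mathit{UMSE}(h):=M_{2d}^2\,C_1(d)^2\,h^{4d-2}+C_2(d)\frac{\sigma^2}{Nh^2}. \tag{4}$$

**Theorem 3.1** *Let* $d,N\ge1$ *be integers, let* $M_{2d},\sigma>0$, *and let UMSE be given by* (4).

(i) *The unique minimizer of UMSE on* $(0,\infty)$ *is*
$$h^*=(PN)^{-\frac1{4d}},\qquad\text{where}\quad P=\frac{(2d-1)\,M_{2d}^2\,C_1(d)^2}{C_2(d)\,\sigma^2}.$$

(ii) *The minimum equals* $\mathit{UMSE}(h^*)=M_{2d}^{\frac1d}\,\sigma^{2-\frac1d}\,C_3(d)\,N^{-1+\frac1{2d}}$, *where*
$$C_3(d)=C_1(d)^{\frac1d}\,C_2(d)^{1-\frac1{2d}}\,(2d-1)^{\frac1{2d}}\,\frac{2d}{2d-1}.$$

(iii) *For every* $d\ge1$, *we have* $C_3(d)\le\frac14+\frac23\pi^2<0.7\pi^2$.

(iv) *Suppose that* $M_{2d}\le a^{2d}$ *for some* $a>0$ *and all* $d$. *Then the minimum becomes* $\mathcal O(N^{-1})$ *as* $d\to\infty$. *More precisely, for every* $N$,
$$\limsup_{d\to\infty}\mathit{UMSE}(h^*)\le0.7\pi^2a^2\sigma^2N^{-1}.$$

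*Proof* The derivative
$$\mathit{UMSE}'(h)=\frac{2C_2(d)\sigma^2}{Nh^3}\,\big(PNh^{4d}-1\big)$$
is negative for $h<h^*$ and positive for $h>h^*$. This proves (i).

At $h^*$, the first term of $\mathit{UMSE}$ is $\frac1{2d-1}$ times the second. Hence
$$\mathit{UMSE}(h^*)=\frac{2d}{2d-1}\,\frac{C_2(d)\sigma^2}{N}\,(PN)^{\frac1{2d}},$$
and substituting $P$ gives (ii).

For (iii), take $M_{2d}=\sigma=N=1$ in (ii). Then $C_3(d)$ is the minimum of $\mathit{UMSE}$, so it is at most the value at $h=1$. By Lemmas 2.2 and 2.3,
$$C_3(d)\le C_1(d)^2+C_2(d)\le\tfrac14+\tfrac23\pi^2<0.7\pi^2.$$

Finally, if $M_{2d}\le a^{2d}$, then (ii) and (iii) give $\mathit{UMSE}(h^*)\le0.7\pi^2a^2(\sigma^2/N)^{1-\frac1{2d}}$. Letting $d\to\infty$ proves (iv). $\square$

We close with two remarks on the formulation in Ref. [1]. Neither is needed for the proof.

First, the left-hand side of (ii) is printed there with an exponent $-\frac1{4d}$. The computation above shows that this is a misprint.

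Second, the condition $M_{2d}\le a^{2d}$ is left implicit in part (iv) of that paper and is stated only in its Sect. 5. It cannot be omitted. Indeed, $p_1=\frac d{d+1}\ge\frac12$ gives $C_2(d)\ge1$. Keeping only the terms $v=\pm d$ in $C_1(d)$, and using $(2d-1)!\le d^{2d-1}$ (the arithmetic–geometric mean inequality), we get
$$C_1(d)\ge\frac{p_d}{d}\ge\frac1{d\,4^d}\ge8^{-d}.$$
Thus $C_3(d)\ge\frac18$. By (ii), for fixed $N$ and $\sigma$, the minimum $\mathit{UMSE}(h^*)$ stays bounded as $d\to\infty$ only if $M_{2d}^{1/d}$ does, which is the condition in (iv).
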